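# The copy cost of an incomplete quantum memory in two-copy tests of Slater determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register of $n$ qubits is enough to test Slater determinants in $n$ orbitals with a bounded number of copies. We determine what a smaller register costs at half filling, when it is cleared after each pair of copies and the infidelity threshold is fixed. With $n-m$ qubits, $\Omega(m/\ln^2(3n/m))$ copies are necessary, even for pure inputs, adaptive measurements and errors on both sides. Conversely, $O(m)$ copies suffice whenever the register has at least a fixed fraction of $n$ qubits. Every fixed fraction strictly between zero and one therefore costs $\Theta(n)$ copies, where the earlier lower bounds were constant. The same $\Theta(n)$ law holds for pure fermionic Gaussian states. For Slater tests that are also nonadaptive and perfectly complete, we show that $q$ qubits cost $n(n-q)/q$ copies, up to logarithmic factors, for all $\log_2 n\le q\le n-1$.

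## I. INTRODUCTION

Slater determinants are recognized by a symmetry of two copies, and measuring this symmetry tests them at a cost independent of the number $n$ of orbitals [1–4]. The measurement needs one copy to be stored until the next arrives. Chen found the optimal trade-off between memory and copies at fixed particle number [5]. At fixed filling, that work shows that a perfectly complete test with $q$ qubits, cleared after each pair, needs $\Omega(n/(1+q))$ copies. It leaves open the worst-case cost of a register of intermediate size and the effect of errors on both sides. Arunachalam and Schatzki proved a $\Theta(n-q)$ law for stabilizer states and asked for its fermionic counterpart [6].

We address these questions for cleared registers. At half filling, with $q=n-m\ge\delta n$ qubits for a fixed $\delta>0$, the optimal number $T$ of copies at a fixed threshold satisfies

$$\Omega\!\left(\frac{m}{\ln^2(3n/m)}\right)\le T\le O(m). \tag{1}$$

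The lower bound holds for every register size and allows adaptivity and errors on both sides. Thus $0.01n$ and $0.99n$ qubits both cost $\Theta(n)$ copies.

Two copies of a determinant have layer pseudospin $J=0$, and two copies of our hard inputs have $J\le4$. A register that lacks $m$ qubits destroys the coherence between layer rotations whose angles differ by more than about $m^{-1/2}$. It therefore resolves $J^2$ only on the scale $m$, and one pair gives a signal of order $1/m$.

The difficulty is that earlier pairs reveal something about the occupied orbitals. The usual remedy compares both hypotheses with the maximally mixed source [5–7]. That comparison fails here, because a register of linear size distinguishes this source from a determinant with a bounded number of copies [5]. We compare the two hypotheses directly. We analyze each pair beside additional copies that may be measured without restriction, and prove that the resulting squared errors add.

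Table I lists the results. Section II states them, Secs. III–V prove them, and the appendices prove the estimate for one pair.

TABLE I. Copy costs with a cleared register of $r=2^q$ levels at a fixed threshold. Determinants are at half filling. Errors on both sides are allowed except in the fourth row.

| Target and regime | This work | Ref. [5] |
|---|---|---|
| Determinants, $q=n-m\ge\delta n$ | Eq. (1) | constant lower bound |
| Determinants, $\delta n\le q\le(1-\delta)n$ | $\Theta(n)$ | between constant and $O(n)$ |
| Determinants, $0\le q\le(1-\delta)n$ | $\Omega(n)$ | $\Omega(\min\{\sqrt n,n/r\})$ |
| Determinants, nonadaptive and perfectly complete, $\log_2n\le q\le n/2$ | $n^2/q$ up to logarithms | lower bound $\Omega(n/q)$ |
| Gaussian states, $\delta n\le q\le(1-\delta)n$ | $\Theta(n)$ | between constant and $O(n^2)$ |

## II. SETTING AND RESULTS

### A. Pairs, registers and infidelity

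We use the model of Ref. [5]. Unless stated otherwise, $n=2k$ and one copy lives in $\mathcal H=\bigwedge^k\mathbb C^n$. Let $\Pi$ project onto $\mathcal H$ in the Fock space. We use one letter for a unit vector and its projector. The infidelity $e$ of an input is one minus its largest fidelity with a determinant. A test must accept if $e=0$ and reject if $e\ge\varepsilon$, each with probability at least $2/3$.

The $T=2R$ copies are processed in $R$ pairs. An instrument with Kraus operators $K:\mathcal H\to\mathbb C^r$ acts on the first copy of a pair. The register and the second copy are then measured together. We may include $K$ in the outcome $x$, so the effects on the pair satisfy

$$\sum_{x\text{ containing }K}M_x=K^\dagger K\otimes\Pi,\qquad \sum_KK^\dagger K=\Pi,\qquad \operatorname{rank}K\le r. \tag{2}$$

We call $\{M_x\}$ an *$r$-level pair measurement*, and put $q=\log_2r$ and $m=n-q$.

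The pair measurement may depend on the entire classical record. If it does not, the test is *nonadaptive*; shared randomness is still allowed. A *perfectly complete* test accepts every determinant with certainty. When bounding the acceptance gap between two fixed ensembles, we may assume finitely many outcomes, by applying Carathéodory's theorem to each measurement in turn.

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### B. Layers and noise

Regard $t$ copies as $t$ layers of $n$ orbitals. For $g\in U(t)$, let $\Gamma(g)$ be the Fock-space unitary that mixes the layers by $g$, and put $\hat\Gamma(g)=(\det g)^{-k}\Gamma(g)$. We use two consequences of skew Howe duality [8]. The operators $\Gamma(g)$ span the commutant of the orbital rotations. The vectors fixed by $\hat\Gamma$ form the space $V_t$ spanned by the powers $\phi^{\otimes t}$ of determinants, which is irreducible under orbital rotations.

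For two layers, let $Q_J$ project onto pseudospin $J$ in $\mathcal H\otimes\mathcal H$. For Haar-distributed $h\in U(2)$, the variable $\zeta=|h_{12}|^2$ is uniform on $[0,1]$. Schur orthogonality gives

$$\int\mathcal L_J(1-2\zeta)\,\hat\Gamma(h)\,dh=\frac{Q_J}{2J+1}, \tag{3}$$

where $\mathcal L_J$ is the Legendre polynomial.

For $S\subseteq\{1,\dots,2n\}$, let $\gamma_S$ be the ordered Majorana monomial of one layer. The *noise channel* $\mathcal D_u$, $0\le u\le1$, multiplies $\gamma_S$ by $u^{|S|}$. A rotation by $\theta$ between two layers is

$$\prod_{a=1}^{2n}\Big(\cos\tfrac\theta2+\sin\tfrac\theta2\,\gamma_a\gamma'_a\Big)=\cos^{2n}\tfrac\theta2\sum_S\tan^{|S|}\tfrac\theta2\;\gamma_S^\dagger\gamma'_S. \tag{4}$$

### C. Results

Fix $0<\varepsilon<1$ and $0<\delta<1/2$. All statements are for $n$ sufficiently large in terms of these constants, and all registers are cleared after each pair.

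**Theorem 1 (Missing qubits).** Consider Slater tests at half filling with $q=n-m$ qubits, $1\le m\le n$.

(i) Every test uses $T\ge c\,m/\ln^2(3n/m)$ copies. This holds for adaptive tests with errors on both sides, even if all inputs are pure.

(ii) If $q\ge\delta n$, there is a nonadaptive perfectly complete test with $T=O_\delta(m/\varepsilon)$.

**Corollary 1 (A fraction of a copy).** At half filling, the optimal cost is $\Theta(n)$ for $\delta n\le q\le(1-\delta)n$. The lower bound $\Omega(n)$ holds for all $q\le(1-\delta)n$. In particular, a cleared register of $n$ levels cannot give a bounded cost.

**Theorem 2 (Small registers).** At half filling, a nonadaptive perfectly complete Slater test with $q\le n/2$ qubits uses

$$T\ge\frac{c\,n^2}{(1+q)\ln^4[3n/(1+q)]}$$

copies, even if all inputs are pure. If also $q\ge\log_2n$, such a test exists with $T=O(n^2\ln(3n/q)/(q\varepsilon))$.

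For this class of tests, Theorems 1 and 2 give the cost $n(n-q)/q$, up to logarithms, throughout $\log_2n\le q\le n-1$.

**Theorem 3 (Gaussian targets).** For $\delta n\le q\le(1-\delta)n$, testing pure fermionic Gaussian states on $n$ modes, with error at most $1/3$ on each side, takes $\Theta(n)$ copies. Inputs are states that commute with parity. The lower bound allows adaptivity and uses only pure inputs.

## III. THE COST OF MISSING QUBITS

### A. Discarding particles with a record

Theorem 2 of Ref. [5] gives a perfectly complete test that stores the $j$-particle reduction of the first copy. It rejects each pair with probability at least

$$\frac{j\,e}{3k(k-j+2)}. \tag{5}$$

Its register has $\binom nj$ levels, which at half filling saves little when $j$ is close to $k$.

The classical record compresses this register. Remove $k-j$ particles with the Kraus operators $a_I/\binom kj^{1/2}$, where $a_I$ annihilates a set $I$ of $k-j$ orbitals, and record $I$. These orbitals are now empty, so the remaining state fits in $n-(k-j)$ qubits. Restoring the empty orbitals and forgetting $I$ recovers the $j$-particle reduction.

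For $m\le k/2$, take $j=k-\lceil m\rceil$. Equation (5) gives $O(m/\varepsilon)$ pairs.

For any $q\ge\log_2n$, the choice $j=\max\{1,\lfloor cq/\ln(3n/q)\rfloor\}$ with $c$ small has $\binom nj\le2^q$. It gives $O(n^2\ln(3n/q)/(q\varepsilon))$ pairs, which is $O_\delta(m/\varepsilon)$ if $q\ge\delta n$ and $m>k/2$. This proves the upper bounds of Theorems 1 and 2.

### B. Hard inputs

Draw a Haar-random determinant $\phi$, with occupied subspace $L$. The states with exactly two particles outside $L$ form a space of dimension $D=\binom k2^2=\Theta(n^4)$. The *hard input* is a Haar-random unit vector $\chi$ in this space, supplied on every copy.

Pure Gaussian states, which include the determinants, have a net of radius $\sqrt{1-\varepsilon}/2$ with $\exp[O_\varepsilon(n^2\ln n)]$ points [5, Lemma F1]. A fixed unit vector has squared overlap at least $f$ with $\chi$ with probability at most $(1-f)^{D-1}$. Take $f=(1-\varepsilon)/4$ and use a union bound. With probability $1-o(1)$, the input $\chi$ then has infidelity at least $\varepsilon$ with every pure Gaussian state.

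We simplify this source in two steps.

*A new vector for each pair.* Put $\rho_\phi=\mathbb E[\chi^{\otimes2}\mid\phi]$. Given $\phi$ and any record of $i$ pairs, the conditional mean of $\chi^{\otimes2}$ dominates

$$\frac{D(D+1)}{(D+2i)(D+2i+1)}\,\rho_\phi\ \ge\ (1-4i/D)\,\rho_\phi .$$

This is the term with no retained copies in Chiribella's formula [9, Eq. (6)], used in the same way in Ref. [5]. Supplying $\rho_\phi$ on every pair therefore changes the law of the record by at most $2R^2/D$ in total variation.

*A channel that prepares the pair.* Let $\mathcal N$ be the channel that removes two particles and adds two, with Kraus operators proportional to $a_{I'}^\dagger a_I$, $|I|=|I'|=2$. It commutes with orbital rotations. With $P_+$ the projector onto the symmetric subspace of $\mathcal H\otimes\mathcal H$, define

$$\mathcal E(X)\propto P_+(\mathcal N\otimes\mathcal N)(X)P_+$$

for operators $X$ on $V_2$. Since $V_2$ is irreducible, one normalizing constant makes $\mathcal E$ a channel.

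Both added particles land outside $L$ with probability $\binom k2/\binom{k+2}2\ge1-4/k$, and the state is then uniform on the $D$-dimensional space above. Also $\operatorname{Tr}\mathcal N(\phi)^2=O(k^{-2})$. Hence $\mathcal E(\phi^{\otimes2})\ge(1-C/k)\rho_\phi$. Supplying $\mathcal E(\phi^{\otimes2})$ on every pair costs a further $CR/k$ in total variation. This state has at most four particles outside $L$.

### C. One pair beside reference copies

Put

$$\ell=\ln(3n/m),\qquad d=\lfloor c_0m/\ell\rfloor .$$

Choose the absolute constant $c_0\le1/20$ so small that $\sum_{i\le d}\binom{2n}i\le2^{m/4}$.

For $Y\ge0$ on $V_t$, define

$$\mathcal T_0(Y)=\dim V_t\int\operatorname{Tr}(Y\phi^{\otimes t})\,\phi^{\otimes2}\,d\phi,\qquad\mathcal T_1=\mathcal E\circ\mathcal T_0 .$$

Both maps preserve the trace. They describe a pair after an outcome with effect proportional to $Y$ has occurred on $t$ further copies of $\phi$, which we call *reference copies*.

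**Proposition 1 (One pair).** Suppose $d\ge2000\ln n$ and $2\le t\le d/48$. Let $\{M_x\}$ be an $r$-level pair measurement. Let $Y_{xz}\ge0$ on $V_t$ satisfy $\sum_zY_{xz}=Y$ for every $x$, with $\operatorname{Tr}Y=1$. Then the distributions $p_b(x,z)=\operatorname{Tr}[M_x\mathcal T_b(Y_{xz})]$ obey

$$\sum_{x,z}\big(\sqrt{p_1}-\sqrt{p_0}\big)^2\le\kappa:=C\ell^2/m. \tag{6}$$

Here $Y$ represents an earlier record, and $z$ is the outcome of a collective measurement chosen after $x$ is known. Appendices A–C prove the proposition.

### D. Accumulation over pairs

Replacing the pairs one at a time would give the bound $R\sqrt\kappa$. Squared errors accumulate in the affinity method of He [10], as used in Ref. [5], where both sources are close to a fixed maximally mixed state. The next lemma obtains such an accumulation from reference copies.

**Lemma 1 (Squared errors add).** Suppose Eq. (6) holds for $t=6R$. Draw $\phi$ once, and supply either $\phi^{\otimes2}$ on all $R$ pairs or $\mathcal E(\phi^{\otimes2})$ on all $R$ pairs. For every adaptive test, the two laws of the record differ by at most $3\pi\sqrt{R\kappa}$ in total variation.

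*Proof.* For $0<s<1$, supply $\mathcal E_s(\phi^{\otimes2})$ on each pair, where $\mathcal E_s=(1-s)\,\mathrm{id}+s\mathcal E$. Let $P_s(y|\phi)$ be the probability of the record $y$ of the first $i$ pairs. Adjoin $l$ reference pairs:

$$\omega_{i,l}=\bigoplus_y\int P_s(y|\phi)\,\phi^{\otimes2l}\,d\phi .$$

Write $H\circ\omega=(H\omega+\omega H)/2$. The inner product $\langle H\circ\omega,B\rangle_\omega=\operatorname{Tr}HB$ defines the Bures norm, which contracts under channels [11]. With a dot denoting $d/ds$, let $F(i,l)=\|\dot\omega_{i,l}\|^2$ be the quantum Fisher information. It is finite and nondecreasing in $l$, and $F(0,l)=0$.

Write $\dot\omega_{i,l}=H\circ\omega_{i,l}$, with $H$ block diagonal in $y$, and define $B$ by

$$\dot\omega_{i,l+1}=(H\otimes I)\circ\omega_{i,l+1}+B .$$

The partial trace of $B$ over the last reference pair vanishes. The two terms are therefore orthogonal, and $\|B\|^2=F(i,l+1)-F(i,l)$.

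Let $\mathcal M$ apply $\mathcal E_s$ to the last reference pair and measure it as the test prescribes after $y$. Then $\omega_{i+1,l}=\mathcal M(\omega_{i,l+1})$, and

$$\dot\omega_{i+1,l}=H\circ\omega_{i+1,l}+\mathcal M(B)+B',\qquad B'=\dot{\mathcal M}(\omega_{i,l+1}).$$

Both $\mathcal M(B)$ and $B'$ vanish when summed over the new outcome $x$. They are therefore orthogonal to the first term, whose squared norm is $F(i,l)$.

To bound $B'$, write $B'=H'\circ\omega_{i+1,l}$ and measure $H'$ in each block $(y,x)$. By Cauchy–Schwarz, $\|B'\|^2$ is at most the corresponding classical squared norm. Given $y$, this experiment has the form of Proposition 1 whenever $2i+2l\le t$, because $P_s(y|\phi)$ is the probability of an effect on $\phi^{\otimes2i}$. Thus

$$\|B'\|^2\le\mathbb E_y\sum_{x,z}\frac{(p_1-p_0)^2}{(1-s)p_0+sp_1}\le\kappa_s:=\frac{2\kappa}{s(1-s)} .$$

Since $\|\mathcal M(B)+B'\|^2\le2\|B\|^2+2\kappa_s$, we obtain

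$$F(i+1,l)\le2F(i,l+1)-F(i,l)+2\kappa_s. \tag{7}$$

Set $S_i=\sum_{l\ge0}(3R-2i-l)_+F(i,l)$. Every integer $a$ satisfies $2(a+1)_+-a_+\le(a+2)_+$. Summing Eq. (7) with the weights of $S_{i+1}$ therefore gives $S_{i+1}\le S_i+9R^2\kappa_s$. Only indices with $2i+2l\le6R$ occur.

Now $S_0=0$ and $S_R\ge R^2F(R,0)/2$, so $F(R,0)\le18R\kappa_s$. The total variation distance is at most $\frac12\int_0^1\sqrt{F(R,0)}\,ds\le3\pi\sqrt{R\kappa}$. ∎

### E. Proof of Theorem 1(i)

If $d<2000\ln n$, then $m=O(\ln^2n)$ and $\ell\ge\frac12\ln n$. In this case $m/\ell^2$ is bounded and the claim follows from $R\ge1$. If $d\ge2000\ln n$ and $6R>d/48$, the claim is immediate.

Otherwise Proposition 1 applies with $t=6R$. By Sec. III B and Lemma 1, the records produced by a random determinant and by the hard input differ by at most

$$2R^2/D+CR/k+C\sqrt{R\ell^2/m}$$

in total variation. A correct test needs distance at least $1/3-o(1)$. Since $m/\ell^2\le n$, this forces $R\ge cm/\ell^2$. ∎

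## IV. SMALL REGISTERS

We prove the lower bound of Theorem 2. Call a pair outcome *forbidden* if its probability vanishes on every determinant. Likelihoods are real analytic on the connected Grassmannian, so a perfectly complete test almost surely rejects only after a forbidden outcome [5, Appendix E].

Fix a pair measurement and let $M$ be the sum of its forbidden effects. Then $MQ_0=0$. We use Eq. (D2) of Ref. [5], which states the following for $k\ge32768$. If $E\ge0$ on $\mathcal H$ has rank at most $r$, and $0\le M'\le E\otimes I$ with $M'Q_0=0$, then

$$\operatorname{Tr}M'\le\frac{1225(1+\ln r)}k\binom nk\operatorname{Tr}E .$$

Sum this over $E=K^\dagger K$. The function $a(\zeta)=4^{-n}\operatorname{Tr}[M\hat\Gamma(h)]$ then satisfies

$$|a(\zeta)|\le A_0:=C(1+q)/n^2 .$$

Here $m\ge n/2$, so $d\ge2000\ln n$. Lemma B1 with $\xi=0$ shows that $a$ meets the hypothesis of Lemma C1.

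In the notation of that lemma, $y|Z(y)|\le A_0$ for all $y\ge0$. For some $p\ge5$ with $p=O(\ln[3n/(1+q)])$, Eq. (C1) shows that the polynomial $yZ_p(y)$ is bounded by $2A_0$ on $[0,m/100]$. Apply Eq. (C2) to its derivatives of orders two to five. This gives

$$\Big|\int_0^1a(\zeta)\zeta^i\,d\zeta\Big|\le\frac{C(1+q)p^4}{n^4},\qquad1\le i\le4 .$$

The zeroth moment vanishes because $MQ_0=0$. By Eq. (3), $\operatorname{Tr}MQ_J\le C4^n(1+q)p^4/n^4$ for $J\le4$.

The state $\mathbb E\chi^{\otimes2}$ is invariant under orbital rotations. Four particles and four holes carry pseudospin at most four, so this state is a mixture of the states $Q_J/\operatorname{Tr}Q_J$ with $J\le4$. For these $J$,

$$\operatorname{Tr}Q_J=\binom n{k+J}^2-\binom n{k+J+1}^2\ge c\,4^n/n^2 .$$

A fixed pair measurement thus gives a forbidden outcome on the hard input with mean probability at most $C(1+q)p^4/n^2$. A nonadaptive test rejects with mean probability at most $R$ times this number. That probability must be at least $2/3-o(1)$, which proves Theorem 2. ∎

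## V. GAUSSIAN TARGETS

Determinants are Gaussian, and the hard input is far from every pure Gaussian state with probability $1-o(1)$. The proof of Theorem 1(i) therefore gives the lower bound of Theorem 3. For odd $n$, leave one mode empty.

For the upper bound, put $\Lambda=\sum_a\gamma_a\otimes\gamma_a$, a sum of $2n$ commuting involutions. Measuring $\Lambda$ on two copies of a pure Gaussian state always gives zero. On an input of Gaussian infidelity $e$, it gives a nonzero value with probability at least $e/8$. This is Theorem 5.2 of Ref. [4], extended to mixed inputs in Lemma F3 of Ref. [5]. The latter work stores one Majorana label. We store a superposition of sets of labels.

Fix $0<u\le1/2$. Apply the isometry

$$\psi\mapsto(1+u^2)^{-n}\sum_Su^{|S|}\,|S\rangle\otimes\gamma_S\psi$$

to the first copy, and keep only the $2n$ label qubits. Then apply $\gamma_S$ to the second copy, controlled on $S$. Since $\gamma_S\otimes\gamma_S=\prod_{a\in S}\gamma_a\otimes\gamma_a$, the labels end in a mixture of the unit vectors

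$$v_\sigma\propto\bigotimes_a\big(|0\rangle+u\sigma_a|1\rangle\big).$$

The signs $\sigma_a$ have the joint law of the observables $\gamma_a\otimes\gamma_a$ in the two input copies.

Put $A=\sum_a(|0\rangle\langle1|+u^2|1\rangle\langle0|)_a$. Then $Av_\sigma=\lambda v_\sigma$ with $\lambda=u\sum_a\sigma_a$, and $\|[A,A^\dagger]\|\le2n$. Measure the projector onto $\ker A$ and reject on the complementary outcome. Gaussian inputs are always accepted.

Because $A^\dagger v_\sigma$ is orthogonal to $\ker A$, the vector $v_\sigma$ is rejected with probability at least

$$\frac{|\langle A^\dagger v_\sigma,v_\sigma\rangle|^2}{\|A^\dagger v_\sigma\|^2}\ge\frac{\lambda^2}{\lambda^2+2n}\ge\frac{u^2}n$$

whenever $\lambda\ne0$. Each pair is therefore rejected with probability at least $u^2e/(8n)$.

Choose $\delta'>0$ so that there are at most $2^{\delta n}$ sets with $|S|\le\delta'n$, and take $u^2=\delta'/12$. Before storing the labels, project onto these sets, and skip the pair if the projection fails. The binomial tail shows that this changes the outcome law of a pair by $\exp[-\Omega_\delta(n)]$. Hence $O_\delta(n/\varepsilon)$ pairs suffice, which proves Theorem 3. ∎

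## VI. DISCUSSION

For cleared registers at half filling, a fixed fraction of a copy has worst-case cost $\Theta(n)$, although it has bounded cost on Haar-typical inputs [5]. In this range Pauli blocking is optimal in order among all encodings. Neither adaptivity nor errors on both sides improve it.

Three gaps remain. The first is the logarithmic factor in Eq. (1) when $m=o(n)$. The second concerns $q=o(n)$, where we prove only $\Omega(n)$ once adaptivity or errors on both sides are allowed. The third is a register that stays coherent across all copies. Our proof does not cover it, because Proposition 1 needs the pair to communicate only classically with the other copies.

## Appendix A: The predicted pair

Assume the hypotheses of Proposition 1 on $d$ and $t$. Layers 1 and 2 hold the pair, and layers $3,\dots,t+2$ hold the reference copies.

For $l=1,2$, let $G_\xi\in U(t+2)$ rotate layer $l$ into layer $l+2$ by an angle $\theta_l$. Put $\xi_l=\sin^2(\theta_l/2)$ and $u_l=\tan(\theta_l/2)$. With $Y^{(2)}$ the two-copy marginal of $Y$, define

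$$\sigma_\xi(Y)=(\mathcal D_{u_1}\otimes\mathcal D_{u_2})(Y^{(2)}),\qquad\bar\sigma_\xi(Y)=\int_{U(2)}\Gamma(h)^\dagger\sigma_\xi(Y)\Gamma(h)\,dh .$$

Call $\xi$ *good* if $\xi_1,\xi_2\le d/(24n)$. Then $u_l^2\le d/(12n)\le1/4$.

The first lemma is a fermionic analogue of Chiribella's decomposition of estimation into loss and cloning [9]. Put

$$\Omega_0=\int\phi^{\otimes(t+2)}d\phi,\qquad\Omega_1=\int\mathcal E(\phi^{\otimes2})\otimes\phi^{\otimes t}d\phi .$$

**Lemma A1 (Mixture of noise channels).** For $b=0,1$,

$$\mathcal T_b(Y)=\int d\mu(\xi)\iint f_b(h_1G_\xi h_2)\,\hat\Gamma(h_1)\,\sigma_\xi(Y)\,\hat\Gamma(h_2)\,dh_1dh_2, \tag{A1}$$

where $h_1,h_2\in U(2)$ act on the pair. Here $f_0=1$ and $f_1(g)=\operatorname{Tr}[\Theta\hat\Gamma(g)^\dagger]$, for some $\Theta\ge0$ with the same support as $\Omega_1$. The measure $\mu$ on $[0,\frac12]^2$ has density proportional to

$$(\xi_1-\xi_2)^2(1-\xi_1-\xi_2)^2\prod_l(1-2\xi_l)\,\xi_l^{t-2}(1-\xi_l)^{n+t-2}.$$

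*Proof.* Both $\Omega_b$ commute with orbital rotations. Howe duality and Fourier inversion on $U(t+2)$ give

$$\Omega_b=\int\operatorname{Tr}[\Omega_b\mathsf Z\,\hat\Gamma(g)^\dagger]\,\hat\Gamma(g)\,dg .$$

On each isotypic component, $\mathsf Z$ is the dimension of the irreducible representation divided by its multiplicity. For $b=0$ the coefficient is a positive constant. We divide both coefficients by this constant to define $f_b$, and absorb it in $\mu$.

Use the cosine–sine decomposition $g=(h_1\oplus v_1)G_\xi(h_2\oplus v_2)$, with independent Haar factors. The singular values $c_l=\cos\theta_l=1-2\xi_l$ of the $2\times2$ corner have the Jacobi density [12], proportional to

$$(c_1^2-c_2^2)^2\prod_lc_l(1-c_l^2)^{t-2}.$$

Now $\mathcal T_b(Y)=\dim V_t\,\operatorname{Tr}_{\rm ref}[(I\otimes Y)\Omega_b]$. The factors $v_1,v_2\in U(t)$ drop out, because $\hat\Gamma$ represents them trivially on the supports of $Y$ and $\Omega_b$.

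Expand $\Gamma(G_\xi)$ by Eq. (4). Only monomials that are even in each reference layer survive the trace against $Y$. Hence

$$\operatorname{Tr}_{\rm ref}[(I\otimes Y)\Gamma(G_\xi)]=4^n(1-\xi_1)^n(1-\xi_2)^n\,\sigma_\xi(Y).$$

This proves the formula. ∎

**Lemma A2 (Weights of the mixture).** Let $\operatorname{Tr}Y=1$. The number $\pi(\xi)=\operatorname{Tr}Q_0\bar\sigma_\xi(Y)$ does not depend on $Y$, and $d\nu=\pi\,d\mu$ is a probability measure. Moreover:

(i) $\operatorname{Tr}Q_J\bar\sigma_\xi(Y)\le(2J+1)\pi(\xi)$ for all $J$ and $\xi$.

(ii) $\pi(\xi)=\Theta(n^{-2})$, uniformly over good $\xi$.

(iii) The $\nu$-probability that $\xi$ is not good is $O(n^{-6})$. With $\bar\xi=(t-1)/(n+2t-2)$, we have $\mathbb E_\nu(\xi_l-\bar\xi)^2=O(1/n)$.

*Proof.* The functional $Y^{(2)}\mapsto\operatorname{Tr}\hat\Gamma(h)\sigma_\xi(Y)$ is invariant under orbital rotations, and $Y^{(2)}$ is supported on the irreducible space $V_2$. We may therefore evaluate it on two copies of a coordinate determinant.

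Put $P=\operatorname{diag}[(1+u_l^2)/2]$. After the noise, all modes are independent. The two layers have occupations $P$ in $k$ orbitals and $I-P$ in the others. Thus

$$\operatorname{Tr}\hat\Gamma(h)\sigma_\xi(Y)=\frac{\det(I-P+Ph)^k\det(P+(I-P)h)^k}{(\det h)^k}=|\det(I-P+Ph)|^n .$$

This is nonnegative, so Eq. (3) and $|\mathcal L_J|\le1$ give (i). Taking the trace of Eq. (A1) at $b=0$ shows that $\nu$ has mass one.

Let $\alpha,\beta\in[-\pi,\pi]$ be the eigenphases of $h$. The last determinant is the expectation of a two-mode unitary with eigenphases $0,\alpha,\beta,\alpha+\beta$. For good $\xi$, the state in this expectation dominates $I/16$. The modulus of the determinant is therefore $1-\Theta(\alpha^2+\beta^2)$. Integrating its $n$th power over the four-dimensional group gives (ii).

Relative to two independent $\mathrm{Beta}(t-1,n+t-1)$ variables, $\nu$ has density proportional to $(\xi_1-\xi_2)^2w(\xi)$. Here $w=\Theta(1)$ on the good set and $w\le n^2$ everywhere.

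The Beta law has mean $\bar\xi$ and variance $v$ with $c/n^2\le v\le1/n$. It is log-concave, so its fourth central moment is $O(v^2)$. Its mass above $d/(24n)$ is

$$\Pr[\mathrm{Bin}(n+2t-3,\,d/(24n))\le t-2]\le\exp(-d/192)\le n^{-10}.$$

The normalizing constant of the density is consequently at least $cv$. Dividing the tail and moment bounds by it gives (iii). ∎

**Lemma A3 (Freezing the angles).** Put $\eta(\xi)=256\sum_l|\xi_l-\bar\xi|$. There are $\alpha_0,\dots,\alpha_4\ge0$, independent of $\xi$ and $Y$, such that for $Y\ge0$ the inner double integral in Eq. (A1) at $b=1$ lies between the two operators

$$[1\mp\eta(\xi)]\sum_{J=0}^4\frac{\alpha_J}{2J+1}\,Q_J\bar\sigma_\xi(Y). \tag{A2}$$

*Proof.* The state $\mathcal E(\phi^{\otimes2})\otimes\phi^{\otimes t}$ has $j\le4$ particles outside $L$ and $j$ holes in $L$. On such states, $\hat\Gamma$ acts as

$$\textstyle\bigwedge^j(\mathbb C^{t+2}\otimes L^\perp)\otimes\overline{\bigwedge^j(\mathbb C^{t+2}\otimes L)} .$$

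Restrict $\hat\Gamma$ to the isotypic components that occur in these representations. They contain the support of $\Theta$. Their matrix elements are polynomials of degree at most eight in the entries of $g$ and $\bar g$.

Within this restriction, let $Q$ project onto the vectors fixed by $U(t)$, and put $W(\xi)=Q\hat\Gamma(G_\xi)^\dagger Q$. Then

$$f_1(h_1G_\xi h_2)=\operatorname{Tr}[\Theta\,\hat\Gamma(h_2)^\dagger W(\xi)\hat\Gamma(h_1)^\dagger].$$

Changing the sign of layer $l+2$ is an element of $U(t)$ and reverses $\theta_l$. So $W$ is even in each angle, and hence Hermitian. It is a polynomial of degree at most eight in each $\xi_l$, with norm at most one on $[0,1]^2$. Markov's inequality for polynomials makes it $128$-Lipschitz in each $\xi_l$.

Put $W_*=W(\bar\xi,\bar\xi)$. Since $W(0)=Q$ and $\bar\xi\le1/512$, we have $W_*\ge Q/2$. Therefore

$$(1-\eta)W_*\le W(\xi)\le(1+\eta)W_* .$$

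The double integral is a positive linear function of $W$. Indeed, for $\Theta=|v\rangle\langle v|$ and $W=|w\rangle\langle w|$ it equals $X\sigma_\xi(Y)X^\dagger$, where

$$X=\int\langle w|\hat\Gamma(h)^\dagger|v\rangle\,\hat\Gamma(h)\,dh .$$

It remains to evaluate the double integral at $W_*$.

At equal angles, $G_\xi$ commutes with $h\oplus h\oplus I$. The second $h$ belongs to $U(t)$, so $W_*$ commutes with rotations of the pair. The double integral becomes

$$\Big(\int f_*(h)\hat\Gamma(h)\,dh\Big)\bar\sigma_\xi(Y),\qquad f_*(h)=\operatorname{Tr}[W_*^{1/2}\Theta W_*^{1/2}\hat\Gamma(h)^\dagger].$$

Every layer has $k$ particles on the support of $\Theta$. Hence $f_*$ is invariant under multiplication by diagonal unitaries on either side, and is a polynomial of degree at most four in $\zeta$. It is also a positive-definite function on $U(2)$, so its Legendre coefficients $\alpha_J$ are nonnegative. Equation (3) completes the proof. ∎

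## Appendix B: Rotations seen through a register

Let $\tau$ be the normalized trace and $\|X\|_p=\tau(|X|^p)^{1/p}$. We use the fermionic hypercontractive inequality of Carlen and Lieb [13],

$$\|\mathcal D_\lambda X\|_2\le\|X\|_{1+\lambda^2}.$$

If the rank of $X$ is at most a fraction $\vartheta$ of the dimension, Hölder's inequality gives

$$\|\mathcal D_\lambda X\|_2\le\vartheta^{(1-\lambda^2)/4}\|X\|_2. \tag{B1}$$

This is the small-set argument of Kahn, Kalai and Linial [14], with rank in place of measure.

**Lemma B1 (Loss of coherence).** Let $d\ge2000\ln n$, let $\xi$ be good, and let $0\le Y_x\le Y$ with $\operatorname{Tr}Y=1$. For every $r$-level pair measurement and all $h_1,h_2\in U(2)$,

$$\sum_x\big|\operatorname{Tr}[M_x\Gamma(h_1)\sigma_\xi(Y_x)\Gamma(h_2)]\big|\le\frac Cm\exp(-m\zeta/50)+Cn^{-10}, \tag{B2}$$

where $\zeta=|(h_1h_2)_{12}|^2$.

*Proof.* **Step 1: dilating the noise.** Use four layers, with coordinate vectors $\mathbf e_1,\dots,\mathbf e_4$. Every unit vector in $\mathbb C^4$ defines a layer. Put

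$$\varrho_x=4^{-n}I\otimes Y_x^{(2)},\qquad\varrho=4^{-n}I\otimes Y^{(2)},$$

so that layers 1 and 2 are maximally mixed.

Let $B$ be a real rotation with $B^\dagger\mathbf e_l=\sqrt{1-u_l^2}\,\mathbf e_l+u_l\mathbf e_{l+2}$ for $l=1,2$. Comparing expectations of monomials gives

$$\sigma_\xi(Y_x)=\operatorname{Tr}_{34}[\Gamma(B)\varrho_x\Gamma(B)^\dagger].$$

With $g=h_2^\dagger B$ and $g'=h_1B$, the trace in Eq. (B2) equals $\operatorname{Tr}[\Gamma(g)^\dagger M_x\Gamma(g')\varrho_x]$.

Let $w$ and $w'$ be the normalized projections of $g^\dagger\mathbf e_1$ and $g'^\dagger\mathbf e_1$ onto the span of $\mathbf e_1,\mathbf e_2$. Put $\lambda=|\langle w,w'\rangle|$. Then

$$1-\lambda^2=|\det(w,w')|^2\ge(1-u_1^2)(1-u_2^2)\,\zeta\ge\zeta/2. \tag{B3}$$

Set aside $b=\lfloor m/8\rfloor$ orbitals as a *buffer*. Let $\mathcal A$ be the algebra of layers 1 and 2 in the other orbitals. For each Kraus operator $K$, define $A_K\in\mathcal A$ by

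$$\tau(A_KX)=\operatorname{Tr}[\Gamma(g)^\dagger(K^\dagger K\otimes I)\Gamma(g)\,X\varrho],\qquad X\in\mathcal A .$$

Define $A'_K$ in the same way from $g'$. Since $\mathcal A$ commutes with $\varrho$, these operators are positive. They are even, and involve only layer $w$ and layer $w'$, respectively.

**Step 2: the particle-number constraint.** We claim that for every even projector $X\in\mathcal A$,

$$\operatorname{Tr}[\Gamma(g)^\dagger(K^\dagger K\otimes\Pi)\Gamma(g)\,X\varrho]\le\beta\,\tau(A_KX),\qquad\sum_K\tau(A_K)\le\beta, \tag{B4}$$

where $\beta=\min\{1,C/\sqrt m\}$. The same bounds hold for $g'$ and $A'_K$.

Put $\varsigma=\operatorname{Tr}_{34}[\Gamma(g)X\varrho\,\Gamma(g)^\dagger]$. Let $\varsigma'\ge0$ be the operator obtained by replacing $u_l$ with $2u_l$ in the buffer orbitals. The operator $X\varrho$ contains no buffer Majorana of layers 1 and 2. Hence $\varsigma=\mathcal D'(\varsigma')$, where $\mathcal D'$ applies $\mathcal D_{1/2}$ to the buffer of both layers. Here we use that $\mathcal D'$ commutes with layer rotations.

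On functions of the occupations, $\mathcal D'$ flips each buffer occupation independently with probability $3/8$. A sum of $b$ such bits takes any given value with probability $O(b^{-1/2})$. So $\mathcal D'(\Pi)\le\beta I$. The map $\mathcal D'$ is positive and self-adjoint, and moving it onto the observable proves the first bound. The second follows in the same way from $\sum_KK^\dagger K=\Pi$.

**Step 3: approximate rank.** Write $g^\dagger\mathbf e_1=\cos\theta\,w+\sin\theta\,\tilde w$, with $\tilde w$ in the span of $\mathbf e_3,\mathbf e_4$ and $\sin^2\theta\le d/(12n)$. The operator $\Gamma(g)^\dagger(K^\dagger K\otimes I)\Gamma(g)$ is $K^\dagger K$ on layer $w$, conjugated by a rotation through $\theta$ between $w$ and $\tilde w$.

Put layer $w$ first in the Jordan–Wigner order, so that $\varrho=2^{-n}I\otimes\varrho'$. By Eq. (4), the rotation has the form $\sum_Sb_S\,U_S\otimes U'_S$. The $U_S$ are distinct Majorana monomials of layer $w$, and the $U'_S$ are unitaries. The weights $|b_S|^2$ are the law of a random set that contains each of $2n$ indices independently with probability $\sin^2(\theta/2)$. The binomial tail gives

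$$\sum_{|S|>d}|b_S|^2\le2^{-d}.$$

Regard $U'_S\sqrt{\varrho'}$ as a vector in Hilbert–Schmidt space. Then $A_K$ is the normalized partial trace, over the buffer, of $\tilde K^\dagger\tilde K$, where

$$\tilde K=\sum_Sb_S\,KU_S\otimes\big|U'_S\sqrt{\varrho'}\big\rangle .$$

Split this sum into the terms with $|S|\le d$ and the rest. This gives $A_K\le2A_K^{(1)}+2A_K^{(2)}$, with both terms positive.

The first part of $\tilde K$ has rank at most $r2^{m/4}=2^{n-3m/4}$. Tracing out the buffer multiplies the rank by at most $2^b$ and divides the dimension by $2^b$. So $A_K^{(1)}$ has relative rank at most $2^{-m/2}$. For the second part, $\sum_KK^\dagger K\le I$ and the orthogonality of the $U_S$ give $\sum_K\tau(A_K^{(2)})\le2^{-d}$.

**Step 4: affinity.** Choose the phase of $w'$ so that $\langle w,w'\rangle=\lambda$. Monomials of the two layers then have inner products $\delta_{SS'}\lambda^{|S|}$. Therefore

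$$\tau\big(\sqrt{A_K}\sqrt{A'_K}\big)\le\big\|\mathcal D_\lambda\sqrt{A_K}\big\|_2\,\tau(A'_K)^{1/2}.$$

Let $P_K$ project onto the range of $A_K^{(1)}$. Then $\|(I-P_K)\sqrt{A_K}\|_2^2\le2\tau(A_K^{(2)})$, and Eq. (B1) applies to $P_K\sqrt{A_K}$ with $\vartheta=2^{-m/2}$. Using Eqs. (B3) and (B4), and Cauchy–Schwarz over $K$, we get

$$\mathfrak a:=\sum_K\tau\big(\sqrt{A_K}\sqrt{A'_K}\big)\le\beta\,2^{-m\zeta/16}+2^{(1-d)/2}. \tag{B5}$$

**Step 5: separating the two branches.** Let $X_K\in\mathcal A$ be the even projector onto the positive part of $A_K-A'_K$. The Powers–Størmer inequality $\|\sqrt A-\sqrt{A'}\|_2^2\le\|A-A'\|_1$ [15] gives

$$\sum_K\big[\tau(A_K(I-X_K))+\tau(A'_KX_K)\big]\le\mathfrak a .$$

For $x$ containing $K$, split $\varrho_x=X_K\varrho_x+(I-X_K)\varrho_x$. For either projector $X$ we have $0\le X\varrho_x\le X\varrho$. Cauchy–Schwarz then gives

$$\big|\operatorname{Tr}[\Gamma(g)^\dagger M_x\Gamma(g')X\varrho_x]\big|^2\le\operatorname{Tr}[\Gamma(g)^\dagger M_x\Gamma(g)X\varrho]\;\operatorname{Tr}[\Gamma(g')^\dagger M_x\Gamma(g')X\varrho].$$

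Sum the square roots over $x$, using Eqs. (2) and (B4). The left side of Eq. (B2) is at most

$$\beta\sum_K\ \sum_{X\in\{X_K,\,I-X_K\}}\sqrt{\tau(A_KX)\,\tau(A'_KX)}\ \le\ 2\beta\sqrt{\beta\,\mathfrak a}.$$

By Eq. (B5), this is at most $2\beta^22^{-m\zeta/32}+C2^{-d/4}$, which proves the lemma. ∎

## Appendix C: Proof of Proposition 1

Integrating Eq. (B2) directly would lose a power of $n/m$. We reduce the loss to a logarithm with Markov's inequality, as in the polynomial method [16]. The inequality states that a polynomial of degree $p$, bounded by one on an interval of length $\Delta$, has derivative at most $2p^2/\Delta$ there.

**Lemma C1 (Polynomial approximation).** Let $a$ be a real function on $[0,1]$ whose modulus is bounded by the right side of Eq. (B2). Write $a=a_1+a_2$ with

$$|a_1|\le\min\{|a|,\,Cm^{-1}\exp(-m\zeta/50)\},\qquad|a_2|\le Cn^{-10}.$$

Put $Z(y)=\int_0^1a_1(\zeta)\exp(-y\zeta)\,d\zeta$, and let $Z_p$ be its Taylor polynomial of degree $p-1$ at zero. Then

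$$|Z(y)-Z_p(y)|\le C\,2^{-p}/m^2\qquad(0\le y\le m/100). \tag{C1}$$

Every polynomial $P$ of degree at most $p$ satisfies

$$|P^{(i)}(0)|\le(200p^2/m)^i\max_{[0,m/100]}|P|. \tag{C2}$$

*Proof.* The Taylor remainder of $\exp(-y\zeta)$ is at most $(y\zeta)^p/p!$. Its integral against $|a_1|$ is at most $Cm^{-2}(50y/m)^p$, which gives Eq. (C1). Equation (C2) is Markov's inequality applied $i$ times. ∎

We now prove Proposition 1. We may assume that $\ell^2/m$ is below a small absolute constant, since the left side of Eq. (6) is at most two. Define the nonnegative weights

$$w_J^\xi(x,z)=\frac{\operatorname{Tr}[M_xQ_J\bar\sigma_\xi(Y_{xz})]}{2J+1}.$$

Their total mass is at most $\pi(\xi)$ by Lemma A2(i). By Lemma A1, $p_0=\int w_0^\xi\,d\mu$.

**Low pseudospins give nearly the same weights.** Fix a good $\xi$ and a set $\mathcal S$ of outcomes $(x,z)$. Put

$$Y_x=\sum_{z:(x,z)\in\mathcal S}Y_{xz}\le Y,\qquad a=\sum_x\operatorname{Tr}[M_x\hat\Gamma(h)\bar\sigma_\xi(Y_x)].$$

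The operator $\bar\sigma_\xi(Y_x)$ commutes with layer rotations, and diagonal rotations act trivially on the support of $M_x$. So $a$ depends on $h$ only through $\zeta$. By Eq. (3),

$$\int_0^1a(\zeta)\,\mathcal L_J(1-2\zeta)\,d\zeta=w_J^\xi(\mathcal S)\in[0,\pi(\xi)]\qquad\text{for all }J\ge0 .$$

In particular $a$ is real. Averaging Lemma B1 over $h_2$, with $h_1h_2=h$, shows that Lemma C1 applies to $a$.

We have $1-\zeta=[1+\mathcal L_1(1-2\zeta)]/2$, and products of Legendre polynomials are convex combinations of Legendre polynomials. The function $\exp(-y\zeta)$ is a Poisson mixture of the powers of $1-\zeta$. Hence

$$0\le\int_0^1a(\zeta)\exp(-y\zeta)\,d\zeta\le\pi(\xi)\qquad\text{for all }y\ge0 .$$

Since $\pi(\xi)\ge c/n^2$, it follows that $|Z|\le2\pi(\xi)$.

By Eq. (C1), some $p\ge5$ with $p=O(\ell)$ gives $|Z_p|\le3\pi(\xi)$ on $[0,m/100]$. Equation (C2) then yields

$$\Big|\int_0^1a(\zeta)\zeta^i\,d\zeta\Big|\le C\pi(\xi)\,\ell^2/m,\qquad1\le i\le4 .$$

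For $J\le4$, the polynomial $\mathcal L_J(1-2\zeta)-1$ has degree at most four and no constant term. Since $\mathcal S$ was arbitrary,

$$\sum_{x,z}|w_J^\xi-w_0^\xi|\le C\pi(\xi)\,\ell^2/m\qquad(J\le4,\ \xi\text{ good}). \tag{C3}$$

**Assembling the mixture.** With the coefficients of Lemma A3, put

$$\alpha=\sum_J\alpha_J,\qquad p_*=\int\sum_J\alpha_Jw_J^\xi\,d\mu .$$

Here $\alpha>0$, since otherwise Eq. (A2) would give $p_1=0$. Integrating Eq. (C3), and using Lemma A2(iii) for the remaining $\xi$, gives

$$\sum_{x,z}|p_*-\alpha p_0|\le C\alpha\,\ell^2/m .$$

Lemma A3 gives $|p_1-p_*|\le\int\eta\sum_J\alpha_Jw_J^\xi\,d\mu$. By Cauchy–Schwarz and Lemma A2(iii),

$$\sum_{x,z}\frac{(p_1-p_*)^2}{p_*}\le\alpha\,\mathbb E_\nu\eta^2\le\frac{C\alpha}n .$$

These two bounds show that $\alpha^{-1/2}\sqrt{p_1}$ is within Euclidean distance $C\ell/\sqrt m$ of $\sqrt{p_0}$. Both $\sqrt{p_0}$ and $\sqrt{p_1}$ are unit vectors, so $|\alpha^{-1/2}-1|\le C\ell/\sqrt m$ as well. The triangle inequality proves Eq. (6). ∎
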